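# Maximum Variance Unfolding on Unweighted Graphs Is Complete for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum variance unfolding (MVU) is a standard application of large scale semidefinite programming. Its input is a graph, so one may hope that it is easier than a general semidefinite program. We prove that at high accuracy it is not, even when every edge has length one. Take a semidefinite program with a $d\times d$ matrix variable, any number of scalar variables, unit bounds on all variables and dyadic coefficients in $[-1,1]$. Let $s$ be $d^2$ plus the bit length of the coefficients. In time nearly linear in $s$, we construct an unweighted graph with $\mathcal O(s\log^2 s)$ edges whose MVU value reaches a given integer exactly when the program is feasible. The optimal unfoldings project onto the solution set, and accuracy is preserved up to a polynomial. Consequently, a high accuracy MVU solver running in nearly linear time would solve all such programs, including bounded linear programs, in time nearly linear in $s$. Exact MVU is polynomial-time equivalent to semidefinite feasibility with arbitrary rational data and no bounds. This equivalence also holds for the equality and penalty forms of MVU and for the absolute algebraic connectivity of a graph.

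*Keywords:* Semidefinite Programming, Maximum Variance Unfolding, Algebraic Connectivity, Nearly Linear Reductions, Error Bounds

## 1. Introduction

Maximum variance unfolding [2] is one of the best known uses of semidefinite programming (SDP) in machine learning. Given a connected neighborhood graph $G=(V,E)$ with $n$ vertices and $m$ edges, it pulls the vertices as far apart as the edges allow. For edges of length one, this is the program in Eq (1).

$$\mathrm{MVU}(G)=\max_{\mathbf M\succeq0,\ \mathbf M\mathbf 1=0}\operatorname{tr}\mathbf M\quad s.t.\quad \rho_{uv}:=\mathbf M_{uu}+\mathbf M_{vv}-2\mathbf M_{uv}\le1\quad(uv\in E)\tag{1}$$

The original model imposes the edge constraints with equality. Hao, Yuan and Ghanem [1] test their general SDP solver BILGO on the penalty form in Eq (2), with target values $D_e$ and a parameter $\nu>0$. We keep the centering constraint, without which this objective is unbounded below.

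$$\min_{\mathbf M\succeq0,\ \mathbf M\mathbf 1=0}F(\mathbf M)=\sum_{e\in E}(\rho_e-D_e)^2-\nu\operatorname{tr}\mathbf M\tag{2}$$

By duality, $m/\mathrm{MVU}(G)$ is Fiedler's *absolute algebraic connectivity* [3, 4, 5]. This is the largest second Laplacian eigenvalue attainable with nonnegative edge weights of total $m$.

Several approaches bear on these problems. **(i)** Interior point methods [6] depend logarithmically on the accuracy, but need expensive linear algebra. **(ii)** Leading eigenvector methods [7, 1] have cheap iterations and an $\mathcal O(1/k)$ rate. Linearly convergent variants such as [8] assume quadratic growth. **(iii)** Factorization methods [9] save memory at the price of convexity. **(iv)** Graph algorithms solve Laplacian systems [10] and minimum cost flows [11] to high accuracy in almost linear time, much faster than is known for general linear systems and linear programs.

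The first three approaches treat MVU as a general SDP. The fourth suggests that this is wasteful, since the dual of Eq (1) involves only graph Laplacians. We show that at high accuracy no generality is lost by restricting to MVU. We obtain three results. **(i)** Every bounded SDP reduces to Eq (1) on an unweighted graph, with polynomial loss of accuracy and in time nearly linear in $d^2$ plus the bit length of the coefficients (Theorem 2). **(ii)** The exact threshold problems for Eq (1), its equality form and Eq (2) are polynomial-time equivalent to general semidefinite feasibility (Theorem 3). **(iii)** On some graphs with $n$ vertices, Eq (1) and Eq (2) have no error bound with Hölder exponent above $2^{-\Omega(\sqrt n/\log n)}$. In particular, quadratic growth fails (Corollary 2).

Section 2 presents and analyzes the reduction. Section 3 extends it to unbounded programs and to the other forms of MVU. Section 4 discusses earlier work, Section 5 derives the consequences, and Section 6 concludes.

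## 2. The reduction

**Mathematical Notation:** An *embedding* $z$ maps the vertices of a graph into a Euclidean space of any finite dimension. We identify it with its centered Gram matrix $\mathbf M$. Thus $\rho_e$ is the squared length of the edge $e$, and $\operatorname{tr}\mathbf M$ equals $\operatorname{Var}(z)=\sum_v\|z_v-\bar z\|^2$, where $\bar z$ is the mean. The embedding is *feasible* if all $\rho_e\le1$ and *taut* if all $\rho_e=1$. The letters $\sigma$ and $\tau$ denote signs. Constants in $\mathcal O(\cdot)$ are absolute.

The difficulty is that an edge can only pull two vertices together, and the only repulsion is a single global term. We first build a graph in which this one term enforces many linear relations while leaving all angles free.

For $K\ge2$, the vertices of the *core graph* $H_K$ are the vectors $\xi\in\{0,\pm1\}^K$ with at most two nonzero entries. Two vertices are adjacent if they differ by a standard basis vector $\pm\mathbf e_i$. The graph has $n=2K^2+1$ vertices and $U=4K^2-2K$ edges. For an embedding $z$, define

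$$Q(z)=\sum_{e\in H_K}\rho_e-\operatorname{Var}(z).$$

Translate so that $z_0=0$, and set

$$r_i=z_{\mathbf e_i}+z_{-\mathbf e_i},\qquad w_\xi=z_\xi-z_{\sigma\mathbf e_i}-z_{\tau\mathbf e_j}\quad\text{for }\xi=\sigma\mathbf e_i+\tau\mathbf e_j,\ i<j.$$

Write $S_r=\sum_i\|r_i\|^2$ and $S_w=\sum_\xi\|w_\xi\|^2$. Both vanish exactly when $z$ is *linear*, that is, $z_\xi=\sum_i\xi_ib_i$ for some vectors $b_i$.

**Lemma 1.** *Every embedding of $H_K$ satisfies*

$$Q(z)\ge\frac{S_w}{2K+1}+\frac{S_r}{4},$$

*and $Q(z)=0$ when $z$ is linear.*

**Proof:** Let $r=\sum_ir_i$ and $w=\sum_\xi w_\xi$. We have $\operatorname{Var}(z)=\sum_v\|z_v\|^2-\frac1n\|\sum_vz_v\|^2$. The edges at the vertex $0$ cancel the terms $\|z_{\pm\mathbf e_i}\|^2$. A vertex $\xi$ with two nonzero entries has two neighbors, at positions $p$ and $p'$, and contributes

$$\|z_\xi-p\|^2+\|z_\xi-p'\|^2-\|z_\xi\|^2=\|w_\xi\|^2-2\langle p,p'\rangle.$$

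Summed over $\xi$, the last terms give $-2\sum_{i<j}\langle r_i,r_j\rangle=S_r-\|r\|^2$. Each vertex $\pm\mathbf e_i$ has $2(K-1)$ neighbors other than $0$, so $\sum_vz_v=(2K-1)r+w$. Therefore

$$Q(z)=S_w+S_r-\|r\|^2+\frac1n\|(2K-1)r+w\|^2.\tag{3}$$

This vanishes for linear $z$.

Put $n'=(K-1)(2K+1)$. Since $\|w\|^2\le2K(K-1)S_w$, we have $\|w\|^2/n'\le\frac{2K}{2K+1}S_w$. By the Cauchy–Schwarz inequality,

$$\frac{\|(2K-1)r+w\|^2}{n}+\frac{\|w\|^2}{n'}\ge\frac{(2K-1)^2}{n+n'}\|r\|^2=\Big(1-\frac{3K-1}{4K^2-K}\Big)\|r\|^2\ge\Big(1-\frac3{4K}\Big)\|r\|^2.$$

Substituting into Eq (3) gives $Q(z)\ge\frac{S_w}{2K+1}+S_r-\frac3{4K}\|r\|^2$. Finally, $\|r\|^2\le KS_r$. □

By Lemma 1, the optimal unfoldings of $H_K$ are the linear embeddings generated by $K$ arbitrary unit vectors. We now add edges to constrain these vectors.

A *unit vector system* has unknown unit vectors $t_1,\dots,t_k$ and constraints of two kinds, each on distinct indices:

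$$\text{quadruple: }\Big\|\sum_{j=1}^4\sigma_jt_{i_j}\Big\|^2\le4,\qquad\text{pair: }\langle t_i,t_j\rangle\ge\tfrac12.$$

A *$\gamma$-solution* consists of unit vectors that violate each constraint by at most $\gamma$.

Take $K=3k+1$, and label the coordinates by $t_i,v_i^+,v_i^-$ $(1\le i\le k)$ and $g$. We write vertices as bracketed formal sums. For example, $[t_i-g]$ has the entry $+1$ at $t_i$ and $-1$ at $g$. The graph $G$ of the system is $H_K$ together with the following edges, with duplicates merged.

- **(E1)** For each $i$ and $\sigma$, join $[v_i^+-v_i^-]$ to $[t_i+\sigma g]$.
- **(E2)** For each quadruple constraint and each $\tau$, join $[v_{i_1}^{\tau\sigma_1}+v_{i_2}^{\tau\sigma_2}]$ to $[v_{i_3}^{-\tau\sigma_3}+v_{i_4}^{-\tau\sigma_4}]$.
- **(E3)** For each pair constraint, join $[t_i]$ to $[t_j]$.

The endpoints of each new edge have supports of equal size, so no new edge is a core edge.

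**Theorem 1.** *The graph $G$ satisfies $\mathrm{MVU}(G)\le U$. Moreover:*

*(a) Any unit vectors $t_1,\dots,t_k$ extend to an embedding with $z_{[t_i]}-z_0=t_i$ and variance $U$, in which the core edges and the edges (E1) have length one. An edge (E2) has squared length $\frac14\|\sum_j\sigma_jt_{i_j}\|^2$, and an edge (E3) has squared length $2-2\langle t_i,t_j\rangle$.*

*(b) Let $z$ be feasible with variance $U-\eta$, where $\eta\le1/(64K)$. Then the vectors $z_{[t_i]}-z_0$ lie within distance $\eta$ of a $\gamma$-solution with $\gamma=\mathcal O((K\eta)^{1/4})$.*

**Proof:** For feasible $z$, Lemma 1 gives $\operatorname{Var}(z)\le\sum_{e\in H_K}\rho_e\le U$.

Suppose that a linear embedding assigns unit vectors, also named $t_i,v_i^\pm,g$, to the coordinates. Put $c_i=v_i^++v_i^-$ and $\Delta_i=v_i^+-v_i^-$, so that $v_i^\sigma=\frac12(c_i+\sigma\Delta_i)$. The edges (E1) and (E2) then have the difference vectors

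$$\Delta_i-t_i-\sigma g\qquad\text{and}\qquad\tfrac12(c_{i_1}+c_{i_2}-c_{i_3}-c_{i_4})+\tfrac\tau2\sum_j\sigma_j\Delta_{i_j}.\tag{4}$$

(a) Choose a unit vector $g$ orthogonal to all $t_i$, and let $v_i^\pm=\frac{\sqrt3}2g\pm\frac12t_i$. These are unit vectors with $\Delta_i=t_i$ and $c_i=\sqrt3g$. The lengths follow from Eq (4), and the variance is $U$ by Lemma 1.

(b) Translate so that $z_0=0$. The sum of $\rho_e$ over the core lies in $[U-\eta,U]$. Hence $Q(z)\le\eta$, and every core edge has $\rho_e\ge1-\eta$. Let $b_i=z_{\mathbf e_i}/\|z_{\mathbf e_i}\|$, so that $\|z_{\mathbf e_i}-b_i\|\le\eta$.

Lemma 1 gives $\|r_i\|\le2\sqrt\eta$ and $\|w_\xi\|\le\sqrt{(2K+1)\eta}$. So every vertex lies within $\delta=8\sqrt{K\eta}\le1$ of its position in the linear embedding generated by the $b_i$. In that embedding, every edge has length at most $1+2\delta$.

Average the squared norms in Eq (4) over $\sigma$ and over $\tau$, respectively. This gives

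$$\|\Delta_i-t_i\|^2+1\le(1+2\delta)^2,\qquad\Big\|\sum_j\sigma_j\Delta_{i_j}\Big\|\le2(1+2\delta).$$

Thus $\|\Delta_i-t_i\|\le\sqrt{8\delta}$, and each quadruple constraint holds up to $\mathcal O(\sqrt\delta)$. The edges (E3) give the pair constraints up to $\mathcal O(\delta)$. □

### Encoding a semidefinite program

Fix $d\ge1$ and $\ell\ge0$. A *point* is a pair $(\mathbf X,x)$, where $\mathbf X\succeq0$ is a $d\times d$ matrix with all $\mathbf X_{ii}\le1$, and $x\in\mathbb R^\ell$. A *bounded program* is a list of nonzero rows

$$\sum_{i\le j}a_{ij}\mathbf X_{ij}+\sum_ja_jx_j+a_0\le0\quad(\text{or}=0),\tag{5}$$

with dyadic coefficients in $[-1,1]$, that includes the rows $\pm x_j-1\le0$ for every $j$.

The *size* $s\ge2$ is $d^2$ plus the total number of digits of the nonzero coefficients. Here $\pm1$ has one digit and $\pm0.\beta_1\dots\beta_B$, in binary, has $B$. The *violation* of a point is the largest amount by which a row fails, or zero if none fails. A *solution* is a point of violation zero. A linear objective can be handled by bisection on one further row.

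Let $\mathbf T=\frac12[\mathbf I_d\ \ \mathbf I_d]$, and let $\mathbf R$ be the Gram matrix of $2d$ unit vectors. Then $\mathbf X=\mathbf T\mathbf R\mathbf T^T$ is positive semidefinite with diagonal at most one.

Every such $\mathbf X$ arises in this way. If it is the Gram matrix of vectors $p_i$, choose a unit vector $p^\perp$ orthogonal to all of them. Use $p_i\pm\sqrt{1-\|p_i\|^2}\,p^\perp$ as the vectors with indices $i$ and $d+i$.

We evaluate the rows by a straight-line program. Its input *registers* are the entries $\mathbf R_{ij}$, the variables $x_j$ and a zero register. A *gate* creates a register $y=\frac12(\sigma'y'+\sigma''y'')$ from two earlier ones. If the inputs lie in $[-1,1]$, so do all registers.

**Lemma 2.** *With $\mathcal O(s)$ gates, one can compute for each row an output register equal to its left-hand side, at $\mathbf X=\mathbf T\mathbf R\mathbf T^T$, divided by a number in $[2,2s]$.*

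**Proof:** Each $\mathbf X_{ij}$ is the mean of four entries of $\mathbf R$, which takes three gates. The constant one is $\mathbf R_{11}$. To multiply a register $y$ by $0.\beta_1\dots\beta_B$, start from $y_{B+1}=0$ and set $y_j=\frac12(y_{j+1}+\beta_jy)$ for $j=B,\dots,1$. Pad the terms of a row with zeros until their number is a power of two, at least two. Then average them, with their signs, along a binary tree. □

Using a new vector for each register would make the core graph quadratic in $s$. We instead store the registers as inner products among $\mathcal O(\sqrt s)$ vectors. To make this possible, all values are scaled down by a factor $\theta$.

Let $q$ be the least integer for which $q^2$ is at least the number of gates plus $\ell+1$. Put $L=\lceil\log_2(2q)\rceil$ and $\theta=2^{-L}$. Then $q=\mathcal O(\sqrt s)$ and $\frac1{4q}<\theta\le\frac1{2q}$. The unknown unit vectors are two auxiliary vectors $h_1,h_2$ and three blocks.

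- The *data block* contains $u_i^0,\dots,u_i^L$ and $f_i^{j,1},f_i^{j,2},f_i^{j,3}$, for $1\le i\le2d$ and $1\le j\le L$.
- The *register block* contains $\alpha_1,\dots,\alpha_q$ and $\beta_1,\dots,\beta_q$.
- The *gate block* contains $\phi_1,\dots,\phi_{2q}$ and $\psi_1,\dots,\psi_{2q}$.

Assign the pair $(u_i^L,u_j^0)$ to the register $\mathbf R_{ij}$. Assign a different pair $(\alpha_a,\beta_b)$ to each remaining register. Write $\langle y\rangle$ for the inner product of the pair assigned to $y$. Partition the array of pairs $(\phi_a,\psi_b)$ into $q^2$ cells of size $2\times2$, and give each gate its own cell.

A *sign test* on a pair $(t,t')$ with sign $\sigma$ consists of the four constraints

$$\|\sigma t+t'\pm h_1\pm h_2\|^2\le4.$$

The mean of their left-hand sides is $4+2\sigma\langle t,t'\rangle$. A *zero test* consists of both sign tests.

To *copy* $\sigma y$ to a pair $(\phi,\psi)$, where $y$ has the pair $(t,t')$, we impose

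$$\|t+\tau\sigma t'+\phi-\tau\psi\|^2\le4\qquad(\tau=\pm1).\tag{6}$$

The left-hand side is $4+2\tau(\sigma\langle y\rangle-\langle\phi,\psi\rangle)$ plus twice a signed sum of four inner products between different blocks.

The system has the following constraints.

- **(C1)** Apply zero tests to the following pairs:
  - any two vectors from different blocks;
  - any two $\alpha$'s, two $\beta$'s, two $\phi$'s or two $\psi$'s;
  - the pair of the zero register;
  - any $f$ and any $u_i^0$;
  - any two of $u_i^{j-1},f_i^{j,1},f_i^{j,2},f_i^{j,3}$, for each $i$ and $j$.
- **(C2)** Impose pair constraints between $u_i^j$ and each of $u_i^{j-1},f_i^{j,1},f_i^{j,2},f_i^{j,3}$.
- **(C3)** Consider a gate $y=\frac12(\sigma'y'+\sigma''y'')$ whose cell has rows $\phi,\phi'$ and columns $\psi,\psi'$. Copy $y$ to $(\phi,\psi)$ and to $(\phi,\psi')$. Copy $\sigma'y'$ to $(\phi',\psi)$ and $\sigma''y''$ to $(\phi',\psi')$. Also impose
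$$\|\tau(\phi-\phi')+\psi+\psi'\|^2\le4\qquad(\tau=\pm1).\tag{7}$$
- **(C4)** Apply a sign test with $\sigma=1$ to the output register of each inequality row. Apply a zero test to that of each equation.

The left-hand side of Eq (7) equals $4+2\tau\langle\phi-\phi',\psi+\psi'\rangle+2\langle\psi,\psi'\rangle-2\langle\phi,\phi'\rangle$.

The *read-out* of a family of vectors is

$$\mathbf X_{ij}=\tfrac14\langle u_i^0+u_{d+i}^0,\ u_j^0+u_{d+j}^0\rangle,\qquad x_j=\langle x_j\rangle/\theta.\tag{8}$$

It is a point whenever the vectors have norm at most one.

**Lemma 3.** *Let $(\mathbf X,x)$ be a point with $\|x\|_\infty\le1$ and violation $\varepsilon$. There are unit vectors with this read-out that satisfy (C1)–(C3) with equality. Each left-hand side in (C4) is at most $4+\varepsilon$, and is within $\varepsilon$ of $4$ if its row is an equation.*

**Proof:** Place the three blocks, $h_1$ and $h_2$ in mutually orthogonal subspaces. Choose the $u_i^0$ with a Gram matrix $\mathbf R$ such that $\mathbf T\mathbf R\mathbf T^T=\mathbf X$. Choose the $f$'s orthonormal and orthogonal to all $u_i^0$, and set

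$$u_i^j=\tfrac12\big(u_i^{j-1}+f_i^{j,1}+f_i^{j,2}+f_i^{j,3}\big).$$

These are unit vectors, (C2) holds with equality, and $\langle u_i^L,u_j^0\rangle=\theta\mathbf R_{ij}$.

Give each of the other two blocks a Gram matrix

$$\begin{pmatrix}\mathbf I&\mathbf C\\\mathbf C^T&\mathbf I\end{pmatrix}.$$

Each used entry of $\mathbf C$ is $\theta$ times the register value stored or copied there, and the other entries are zero. Since $\mathbf C$ has order at most $2q$, its spectral norm is at most $2q\theta\le1$. So these Gram matrices are positive semidefinite.

All pairs in (C1) are orthogonal. The expansions of Eq (6) and Eq (7) show that (C3) holds with equality. A left-hand side in (C4) equals $4+2\sigma\theta y$, where $y$ is the value of the output register. Lemma 2 and $2\theta\le1$ finish the proof. □

**Lemma 4.** *For $\gamma\le1$, the read-out of a $\gamma$-solution has violation $\mathcal O(s^{5/2}\sqrt\gamma)$.*

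**Proof:** A sign test gives $\sigma\langle t,t'\rangle\le\gamma/2$. So each pair in (C1) has inner product at most $\gamma/2$ in absolute value.

Let $p=u_i^{j-1}+f_i^{j,1}+f_i^{j,2}+f_i^{j,3}$. Then $\|p\|^2\le4+6\gamma$, and (C2) gives $\langle u_i^j,p\rangle\ge2-4\gamma$. Hence $\|2u_i^j-p\|^2\le22\gamma$. Taking the inner product with any $u_a^0$, we obtain

$$\big|\langle u_i^j,u_a^0\rangle-\tfrac12\langle u_i^{j-1},u_a^0\rangle\big|\le\tfrac12\sqrt{22\gamma}+\tfrac34\gamma\le4\sqrt\gamma.$$

Let $\mathbf R$ be the Gram matrix of the $u_i^0$. Summing the geometric series of errors gives $|\langle u_i^L,u_a^0\rangle-\theta\mathbf R_{ia}|\le8\sqrt\gamma$.

By Eq (6), each copy has error at most $\frac52\gamma$. By Eq (7), $|\langle\phi-\phi',\psi+\psi'\rangle|\le\frac32\gamma$. Every gate therefore satisfies

$$\big|\langle y\rangle-\tfrac12(\sigma'\langle y'\rangle+\sigma''\langle y''\rangle)\big|\le6\gamma.$$

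Run the straight-line program exactly on $\mathbf R$ and the read-out $x$. By induction over the gates, each $\langle y\rangle$ differs from $\theta$ times the exact value of $y$ by $\mathcal O(s\sqrt\gamma)$. By (C4) and Lemma 2, each row fails by at most $2s\theta^{-1}\cdot\mathcal O(s\sqrt\gamma)=\mathcal O(s^{5/2}\sqrt\gamma)$. □

Algorithm 1 collects the steps. For an embedding $z$, let $\pi(z)$ be the read-out of the vectors $z_{[t_i]}-z_0$. It is a linear function of the Gram matrix $\mathbf M$.

> **Algorithm 1** Reduction from a bounded program to MVU
>
> 1. Build the straight-line program of Lemma 2.
> 2. Form the unit vector system (C1)–(C4), and let $k$ be its number of vectors.
> 3. Build $H_K$ with $K=3k+1$, and add the edges (E1)–(E3).
> 4. Return the graph $G$, the integer $U=4K^2-2K$ and the map $\pi$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a bounded program of size $s$, Algorithm 1 runs in time $s\log^{\mathcal O(1)}s$. It returns a connected simple graph $G$ with $\mathcal O(s\log^2s)$ edges and $\mathrm{MVU}(G)\le U$, such that:*

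*(a) For each point $(\mathbf X,x)$ with $\|x\|_\infty\le1$ and violation $\varepsilon$, there is a feasible embedding $z$ with $\operatorname{Var}(z)=U/(1+\varepsilon)$ and $\pi(z)=(\mathbf X,x)/(1+\varepsilon)$.*

*(b) For each feasible embedding $z$ with variance $U-\eta$, the pair $\pi(z)$ is a point with violation at most $s^C\eta^{1/8}$.*

*In particular, $\mathrm{MVU}(G)=U$ if and only if the program has a solution. In that case $\pi$ maps the set of optimal unfoldings onto the set of solutions.*

**Proof:** We have $k=2d(4L+1)+6q+2=\mathcal O(\sqrt s\log s)$, and there are $\mathcal O(k^2+s)$ constraints. This bounds the number of edges. Each edge is written down in polylogarithmic time.

(a) Apply Theorem 1(a) to the vectors of Lemma 3. The embedding has variance $U$ and read-out $(\mathbf X,x)$, and all $\rho_e\le1+\varepsilon/4$. Divide it by $\sqrt{1+\varepsilon}$.

(b) Feasibility gives $\|z_{[t_i]}-z_0\|\le1$, so $\pi(z)$ is a point with violation at most $s/\theta$. This proves the claim when $\eta\ge c/K$, for any fixed $c>0$ and large enough $C$.

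Otherwise, for $c$ small enough, Theorem 1(b) gives a $\gamma$-solution with $\gamma=\mathcal O((K\eta)^{1/4})$ and $\gamma\le1$. By Lemma 4, its read-out has violation $\mathcal O(s^{5/2}(K\eta)^{1/8})$. Each entry of that read-out differs from the corresponding entry of $\pi(z)$ by at most $2\eta/\theta$. So the two violations differ by at most $2s\eta/\theta$.

The final statement follows by taking $\varepsilon=0$ and $\eta=0$, since the maximum in Eq (1) is attained. □

The graph $G$ is the neighborhood graph of an actual data set. Let $\mathbf N$ be the adjacency matrix of its complement. The matrix $\frac12\mathbf I-\frac1{2n}\mathbf N$ is positive definite, so it is the Gram matrix of $n$ points. Adjacent points are at distance exactly one, and all other distances exceed one.

## 3. Model Extensions

### 3.1. Unbounded Programs

*Semidefinite feasibility* asks whether a system $\langle\mathbf A_i,\mathbf Y\rangle=b_i$, $\mathbf Y\succeq0$, with rational data has a solution. We use a consequence of the bound of Porkolab and Khachiyan [12]. There is a polynomial $P$ such that every feasible system of encoding length $N$ has a solution whose entries are at most $2^{2^{P(N)}}$ in absolute value.

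A *squaring chain* of length $J$ consists of $J$ disjoint principal submatrices of $\mathbf X$, forced by linear equations to have the form

$$\begin{pmatrix}1&\lambda_{j-1}\\\lambda_{j-1}&\lambda_j\end{pmatrix},\qquad j=1,\dots,J.$$

Positive semidefiniteness gives $\lambda_j\ge\lambda_{j-1}^2$.

**Lemma 5.** *Semidefinite feasibility reduces in polynomial time to the feasibility of a bounded program that has $\ell=0$ and only equations.*

**Proof:** Let $\mathbf X$ contain a principal block $\mathbf Y'$ and a disjoint squaring chain of length $J=P(N)$. Impose $\lambda_0=\frac12$ and $\langle\mathbf A_i,\mathbf Y'\rangle=b_i\lambda_J$. Clear denominators, and divide each row by a power of two to obtain the form of Eq (5).

Any solution has $\lambda_J>0$, so $\mathbf Y'/\lambda_J$ solves the original system. Conversely, let $\mathbf Y$ be a solution that obeys the size bound. Take $\mathbf X$ block diagonal with $\lambda_j=2^{-2^j}$ and $\mathbf Y'=\lambda_J\mathbf Y$. Its diagonal is at most one. □

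### 3.2. Equality and Penalty Forms

For the graph returned by Algorithm 1, define $F$ by Eq (2) with $\nu=1$, with $D_e=\frac12$ on the core edges and with $D_e=1$ on the other edges.

**Proposition 1.** *Suppose that the bounded program has $\ell=0$ and only equations. The following are equivalent:*

1. *The program has a solution.*
2. *$G$ has a taut embedding with variance $U$.*
3. *$\min F=-3U/4$.*

*In all cases $F\ge-3U/4$. If $F(z)\le-3U/4+\eta$ with $\eta\le1$, then $\pi\big(z/\sqrt{1+\sqrt\eta}\big)$ has violation at most $s^{\mathcal O(1)}\eta^{1/16}$.*

**Proof:** For a solution, Lemma 3 satisfies every constraint with equality, so the embedding of Theorem 1(a) is taut. The converse follows from Theorem 2.

Since $(\rho-\frac12)^2-\rho=(\rho-1)^2-\frac34$, we have

$$F(z)+\tfrac34U=\sum_{e\in E}(\rho_e-1)^2+Q(z).\tag{9}$$

By Lemma 1, the right-hand side is nonnegative. It vanishes exactly for taut embeddings with variance $U$. The minimum of $F$ is attained, because connectivity gives $\operatorname{Var}(z)\le n^3\max_e\rho_e$ and so $F$ is coercive.

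If Eq (9) is at most $\eta$, then $|\rho_e-1|\le\sqrt\eta$ for all $e$, and $\operatorname{Var}(z)\ge U(1-\sqrt\eta)-\eta$. The rescaled embedding is feasible and has variance at least $U-3U\sqrt\eta$. Apply Theorem 2(b). □

## 4. Connections to Existing Work

1. *Connection with BILGO:* Hao, Yuan and Ghanem [1] present Eq (2) as an application of a general solver, and propose linear convergence as future work. Proposition 1 shows that this application already contains the general feasibility problem. Corollary 2 below shows that a linear rate on all instances of Eq (2) cannot be derived from quadratic growth.

2. *Connection with the theory of MVU:* The duality with Laplacian eigenvalue optimization is developed by Sun, Boyd, Xiao and Diaconis [4] and by Göring, Helmberg and Wappler [5]. Farhadi, Louis, Singh and Tetali [13] prove NP-hardness for nonconvex variants in which the embedding dimension is restricted. We are not aware of an earlier reduction from general SDP to the convex program in Eq (1).

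3. *Connection with complete linear problems:* The closest results show that certain structured linear problems are as hard as general ones. Kyng and Zhang [14] prove this for linear systems such as truss systems. Průša and Werner [15] prove it for linear relaxations of combinatorial problems. Ding, Kyng and Zhang [16], following Itai [17], prove it for two-commodity flow. Replacing coefficients by elementary equations, as in Lemma 2, is a standard step in that literature. Our additions are the core graph, which supplies the semidefinite cone, and the storage of $s$ registers in $\mathcal O(\sqrt s)$ vectors.

4. *Connection with positive semidefinite programs:* The dual of Eq (1) is a covering SDP with Laplacian data. Jambulapati, Lee, Li, Padmanabhan and Tian [18] ask for a hardness classification of positive SDPs in the style of [14]. Theorem 2 places this subclass on the hard side at high accuracy. It does not exclude fast algorithms with polynomial dependence on the inverse accuracy.

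5. *Connection with rigidity theory:* Lemma 1 is a positive semidefinite stress certificate in the sense of Connelly [19]. The graph $H_K$ is a truncated Cartesian power of the three-vertex path. Linkages in a fixed dimension are known to encode nonconvex polynomial systems [20]. Here the dimension is free, and edges only bound distances from above.

6. *Connection with pathological SDPs:* Squaring chains are a classical device, and Corollary 2 transfers an example of the type studied by Sturm [21]. Tarasov and Vyalyi [22] reduce the comparison of numbers given by arithmetic circuits to semidefinite feasibility. By Theorem 3, that problem also reduces to MVU on unweighted graphs.

## 5. Applications

### 5.1. Exact Complexity

**Theorem 3.** *Each of the following problems is equivalent to semidefinite feasibility under polynomial-time many-one reductions. The input contains a connected unweighted graph $G$ and a rational number $c$.*

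1. *Is $\mathrm{MVU}(G)\ge c$?*
2. *Is the absolute algebraic connectivity of $G$ at most $c$?*
3. *Does $G$ have a taut embedding with variance at least $c$?*
4. *Given targets $D_e\in\{\frac12,1\}$ and $\nu=1$, is the minimum in Eq (2) at most $c$?*

**Proof:** Lemma 5, Theorem 2 and Proposition 1 reduce semidefinite feasibility to problems 1, 3 and 4. Problems 1 and 2 are equivalent because the absolute algebraic connectivity is $m/\mathrm{MVU}(G)$ [4, 5].

Conversely, all the optima are attained. So each question asks whether a system of linear matrix inequalities is feasible. In problem 4, each square is bounded by a $2\times2$ inequality. Slack variables and the splitting of free variables put the system in standard form. □

### 5.2. Running Time at High Accuracy

**Corollary 1.** *Suppose that $\mathrm{MVU}(G)$ can be computed to relative error $\varepsilon$ in time $T(m,\varepsilon)$ for all connected unweighted graphs with at most $m$ edges. Then, for $0<\varepsilon<1$, bounded programs of size $s$ that have a solution can be distinguished from those in which every point has violation above $\varepsilon$ in time*

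$$s\log^{\mathcal O(1)}(s/\varepsilon)+T\big(\mathcal O(s\log^2s),\ \varepsilon^8s^{-\mathcal O(1)}\big).$$

*Suppose that the MVU algorithm also returns a feasible embedding of that accuracy. Then, for programs that have a solution, one obtains a point of violation at most $\varepsilon$. The extra number of arithmetic operations is linear in the number of coordinates of the embedding.*

**Proof:** Put $\eta=\varepsilon^8s^{-8C}$. By Theorem 2, the MVU value is $U$ in the first case and less than $U-\eta$ in the second. Relative error $\eta/(3U)$ separates them. In the first case, a returned embedding has variance at least $U-\eta$, so Theorem 2(b) applies. Evaluating Eq (8) takes $\mathcal O(d^2+\ell)=\mathcal O(n)$ inner products. □

For example, a time bound $m^a\log^{\mathcal O(1)}(m/\varepsilon)$ for MVU, with $a\ge1$, gives $s^a\log^{\mathcal O(1)}(s/\varepsilon)$ for every bounded program. Taking $d=1$ covers sparse linear programs and linear systems with bounded variables. For these, $s$ is essentially the bit length of the coefficients.

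### 5.3. Error Bounds

**Corollary 2.** *For every $J\ge2$, there is an unweighted graph with $\mathcal O(J^2\log^2J)$ vertices such that no bound*

$$\operatorname{dist}_{\mathrm{fro}}(\mathbf M,\text{optimal set})\le A\cdot(\text{objective gap of }\mathbf M)^\kappa$$

*with $A<\infty$ and $\kappa>2^{-J}$ holds for all feasible $\mathbf M$ in Eq (1). The same is true for Eq (2), with the targets of Section 3.2, even on the set $\operatorname{tr}\mathbf M\le U$.*

**Proof:** Apply Algorithm 1 to a squaring chain of length $J$ together with the equation $\lambda_J=0$. Here $d=2J$ and $s=\mathcal O(J^2)$. The program has a solution, and every solution has $\lambda_0=\mathbf X_{12}=0$.

For $0<\lambda<1$, the block diagonal point with $\lambda_j=\lambda^{2^j}$ has violation $\varepsilon=\lambda^{2^J}$. Theorem 2(a) gives a feasible $\mathbf M$ with gap at most $U\varepsilon$ whose read-out has $\mathbf X_{12}\ge\lambda/2$.

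By Eq (8), the read-out entry $\mathbf X_{12}$ equals $c_1^T\mathbf Mc_2$ for two fixed vectors with $\|c_1\|^2=\|c_2\|^2=\frac32$. It vanishes on the optimal set. So $\mathbf M$ is at distance at least $\lambda/3$ from that set. Letting $\lambda\to0$ proves the first claim.

For Eq (2), use the same embedding before rescaling. It has variance $U$ and $Q=0$. All edges have length one except at most 16, which come from the zero test for $\lambda_J=0$. Each of these has $|\rho_e-1|\le\varepsilon/4$. By Eq (9), the gap is at most $\varepsilon^2$. The minimizers of $F$ are optimal unfoldings, so the distance to them is at least $2\lambda/3$. Again let $\lambda\to0$. □

## 6. Conclusions and Future Work

We have shown that MVU on unweighted graphs is complete for semidefinite feasibility. For bounded programs, the reduction is nearly linear in $d^2$ plus the bit length of the coefficients, and it preserves accuracy up to a polynomial. A high accuracy solver for all MVU instances is therefore also a general SDP solver.

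Three questions remain. First, our graphs have vertices of degree about $\sqrt n$ and are not sampled from a low dimensional manifold. We do not know whether completeness persists for bounded degree or for such samples. Second, the size $s$ includes $d^2$, so the reduction need not be nearly linear in the input length when a large matrix variable has very sparse constraints. Third, we have not optimized the exponent $1/8$ in Theorem 2. Its best value would determine how much the reduction says about algorithms with polynomial dependence on the accuracy.
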